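# Root-n Inference on Sharp Bounds for Nonlinear Functionals of the Joint Distribution of Potential Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ober-Reynolds (2023) derives the limit distribution of estimated bounds on parameters that depend on one moment of the joint distribution of compliers' potential outcomes. This paper removes the restriction to one moment. For every continuously differentiable functional of the joint distribution whose influence function is Lipschitz and differentiable in the outcomes, estimators of the sharp bounds converge in distribution at rate $\sqrt n$. The marginals are arbitrary distributions on a compact interval, and neither convexity nor uniqueness of primal or dual solutions is assumed. The proof rests on a necessary and sufficient condition for the set of Kantorovich potentials to be continuous in the cost. Lipschitz continuity alone is not enough: with two Lipschitz moments there may be no limit distribution. Even then, a bootstrap confidence set covers the identified set uniformly over the model and exceeds it by $O_p(n^{-1/2})$.

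## 1 Introduction

An experiment reveals the distribution of each potential outcome, but not how the two are paired within units. Parameters that depend on the pairing can only be bounded. In the instrumental variable model of Imbens and Angrist (1994), Ober-Reynolds (2023) estimates the sharp bounds by optimal transport and proves that the estimators converge in distribution. His theorem requires the joint distribution to enter through a single scalar moment. This excludes the skewness of treatment effects, the fit of a polynomial regression of effects on untreated outcomes, and kernel measures of dependence.

I extend the Lipschitz-cost case of that theorem to general differentiable functionals of the joint distribution. Theorem 5.1 gives the limit distribution, which is a minimum over optimal couplings of a maximum over dual solutions. It holds for all marginals when the influence function is differentiable in the outcomes. Theorem 5.2 shows that some such condition is needed, since his conclusion is false once one Lipschitz moment is replaced by two. Theorem 5.4 gives confidence sets that are uniformly valid with or without the condition. Theorem 6.1 treats vector parameters.

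The difficulty is that the bounds solve nonconvex programs with possibly many Lagrange multipliers. For such programs the general perturbation theory only traps the derivative of the value between two different expressions (Gauvin and Dubeau, 1982; Bonnans and Shapiro, 2000, section 4.3). I close the gap by showing that every dual solution of a smooth transport problem on the line survives a small change in the cost. In finite linear programs this follows from Hoffman (1952). Theorem 3.2 determines exactly when it holds for arbitrary marginals.

Bounds on features of the joint distribution are studied by Heckman et al. (1997) and Firpo and Ridder (2019), among many others. Russell (2021) allows general functionals with discrete outcomes. Fan et al. (2025) characterize identified sets in moment models through optimal transport. Franguridi and Liu (2025) and Costa and Gunsilius (2026) use entropic regularization, and Voronin (2025) develops inference for linear programs over joint distributions. Ji et al. (2023) and Lin et al. (2025, 2026) allow continuous covariates, for targets that are linear in the joint distribution or reduce to linear ones. Those results complement mine. I keep covariates discrete, and I do not extend the indicator-cost case of Ober-Reynolds (2023).

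In statistical optimal transport, Hundrieser, Klatt, Munk and Staudt (2024) obtain limit laws for a fixed cost. The closest work is Hundrieser, Mordant, Weitkamp and Munk (2024). They treat the transport value as a process indexed by the cost, and its infimum over costs, assuming unique potentials. For real outcomes and differentiable costs, the results below dispense with that assumption. Rioux et al. (2024) obtain limit laws for one nonlinear functional, the Gromov–Wasserstein distance, in discrete, semi-discrete and regularized settings.

Sections 2 to 4 set out the model, the transport results and identification. Section 5 covers estimation and inference, and section 6 covers vector parameters. Proofs are in the appendices.

## 2 Setting and parameter class

### 2.1 Setting

The instrument $Z$ and treatment $D=ZD_1+(1-Z)D_0$ are binary, and the outcome is $Y=DY_1+(1-D)Y_0$. Compliers are the units with $D_1>D_0$.

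**Assumption 1 (Setting).** The sample $\{Y_i,D_i,Z_i,X_i\}_{i=1}^n$ is i.i.d. Outcomes lie in a compact interval $\mathcal Y$ and $X$ takes $M<\infty$ values. Moreover $(Y_1,Y_0,D_1,D_0)\perp Z\mid X$ and $D_1\ge D_0$ almost surely. For all $(x,z)$, $P(D_1>D_0,X=x)>0$ and $P(X=x,Z=z)>0$.

Outcomes may have atoms, and their supports may have any number of gaps. Let $P_{d|x}$ be the law of $Y_d$ among compliers with $X=x$. By Abadie (2003),

$$
\int f\,dP_{d|x}=\frac{E[f(Y)1\{D=d\}\mid Z=d,X=x]-E[f(Y)1\{D=d\}\mid Z=1-d,X=x]}{E[D\mid Z=1,X=x]-E[D\mid Z=0,X=x]}. \tag{1}
$$

The share $s_x=P(X=x\mid D_1>D_0)$ is proportional to $P(X=x)$ times the denominator of (1).

Let $F_x=(F_{1|x},F_{0|x})$ be the cdfs of $P_{1|x}$ and $P_{0|x}$. I view $F_x$ as an element of $\mathbb B=L^1(\mathcal Y)^2$, normed by the sum of the two $L^1$ norms. Let $\eta\in\mathbb R^K$ collect the shares $s_x$ and finitely many moments $E[\eta_d(Y_d)\mid D_1>D_0]$, where $E\|\eta_d(Y)\|^2<\infty$. Then $\xi=((F_x)_x,\eta)\in\mathbb B^M\times\mathbb R^K$ is point identified.

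### 2.2 Parameter class

Let $\mathcal P$ be the set of distributions on $\mathcal Y^2$, which is compact in the weak topology. The unknown joint laws of $(Y_1,Y_0)$ among compliers form a vector $\pi=(\pi_x)_x\in\mathcal P^M$. The parameter is

$$\gamma=\Gamma(\pi,\eta)$$

for a known $\Gamma:\mathcal P^M\times N\to\mathbb R$. Here $N\subset\mathbb R^K$ is compact and convex with $\eta$ in its interior. Arguments outside $N$ are projected onto $N$. Write $\mathrm{Lip}_L$ for the functions on $\mathcal Y^2$ that are $L$-Lipschitz in each argument, with the uniform norm.

**Assumption 2 (Differentiable parameter).** $\Gamma$ is continuous. There are continuous maps $c_x:\mathcal P^M\times N\to\mathrm{Lip}_L$ and $\nabla:\mathcal P^M\times N\to\mathbb R^K$ such that, for all $(\pi,e)$ and $(\tilde\pi,\tilde e)$,

$$
\frac{d}{d\lambda}\Gamma\big(\pi+\lambda(\tilde\pi-\pi),e+\lambda(\tilde e-e)\big)\Big|_{\lambda=0+}=\sum_x\int c_x(\pi,e)\,d(\tilde\pi_x-\pi_x)+\nabla(\pi,e)^\top(\tilde e-e). \tag{2}
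$$

The influence function $c_x(\pi,e)$ acts as a transport cost that changes with the coupling.

#### 2.2.1 Examples

**Example 2.1 (One moment).** Let $\Gamma=g(\sum_xs_x\int c\,d\pi_x,\eta)$, with $c$ Lipschitz and $g$ continuously differentiable. This covers the Lipschitz-cost examples of Ober-Reynolds (2023). Every $c_x(\pi,e)$ is a multiple of $c$.

**Example 2.2 (Several moments).** Replace $c$ by a vector $m(y_1,y_0,x)$ that is continuously differentiable in the outcomes. This gives the skewness and kurtosis of $Y_1-Y_0$, ratios of its variance across groups, and the $R^2$ from regressing it on a polynomial in $Y_0$. If the denominators are bounded away from zero on the identified set, $g$ can be altered elsewhere to satisfy assumption 2.

**Example 2.3 (Pairwise comparisons).** Let $\bar\pi=\sum_xs_x\pi_x$ and $\Gamma=\iint k\,d\bar\pi\,d\bar\pi$, with $k$ symmetric and continuously differentiable. Then $c_x=2s_x\int k(\cdot,w)\,d\bar\pi(w)$. Smoothed versions of Kendall's tau and of the Gini mean difference of treatment effects have this form. In general no finite list of moments determines such a parameter.

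**Example 2.4 (Estimating equations).** For a normal cdf $G$, define a smoothed $\tau$-quantile $\beta_\tau$ by $\int\{G(\beta_\tau-y_1+y_0)-\tau\}\,d\bar\pi=0$. By the implicit function theorem, the spread $\beta_{3/4}-\beta_{1/4}$ satisfies assumption 2 with a smooth influence function.

## 3 Optimal transport

Under noncompliance the sample version of (1) is a signed measure, so transport must be defined for functions that are not cdfs. Fix $\Lambda>L$, and let $A\pi\in\mathbb B$ be the marginal cdfs of $\pi\in\mathcal P$. For $c\in\mathrm{Lip}_L$ and any $F\in\mathbb B$, define

$$
OT_c(F)=\min_{\pi\in\mathcal P}\Big\{\int c\,d\pi+\Lambda\|A\pi-F\|\Big\}. \tag{3}
$$

Let $\bar y=\max\mathcal Y$, and write $\varphi\oplus\psi$ for $\varphi(y_1)+\psi(y_0)$. Let $\Phi_c$ be the set of pairs $k=(\varphi,\psi)$ of $\Lambda$-Lipschitz functions with $\varphi(\bar y)=0$ and $\varphi\oplus\psi\le c$. For $h=(h_1,h_0)\in\mathbb B$ put

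$$\langle h,k\rangle=-\int\varphi'h_1\,dy-\int\psi'h_0\,dy.$$

**Lemma 3.1.** *Let $c\in\mathrm{Lip}_L$ and $F\in\mathbb B$.*

1. *$OT_c(F)=\max_{k\in\Phi_c}\{\psi(\bar y)+\langle F,k\rangle\}$. The set $\Psi_c(F)$ of maximizers is nonempty, compact in the uniform norm, and upper hemicontinuous in $(c,F)$.*
2. *$OT_c(F)$ is 1-Lipschitz in $c$, and convex and $\Lambda$-Lipschitz in $F$. As $t\downarrow0$, the quotient $\{OT_c(F+th)-OT_c(F)\}/t$ decreases to $\max_{k\in\Psi_c(F)}\langle h,k\rangle$.*
3. *If $F$ is the pair of cdfs of $(P_1,P_0)$, then $OT_c(F)$ is the usual transport cost and the dual objective equals $\int\varphi\,dP_1+\int\psi\,dP_0$.*

Thus (3) is the primal form of Ober-Reynolds's restriction of the dual to Lipschitz functions. Elements of $\Psi_c(F)$ are called potentials. For the rest of this section $F$ is the pair of cdfs of $(P_1,P_0)$, whose supports are $S_1$ and $S_0$.

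**Definition 3.1.** A cost $c$ is *regular at $F$* if any two potentials $(\varphi,\psi)$ and $(\varphi^\circ,\psi^\circ)$ satisfy $(\varphi-\varphi^\circ)'=0$ Lebesgue-almost everywhere on $S_1$.

Regularity is weaker than uniqueness, because potentials can still differ across gaps in the support. This happens with quadratic cost when earnings are either zero or above a minimum wage and treatment leaves the employment rate unchanged.

**Theorem 3.2 (Continuity of the set of potentials).** *A cost $c\in\mathrm{Lip}_L$ is regular at $F$ if and only if $\Psi_{c_n}(F)\to\Psi_c(F)$ in Hausdorff distance for every sequence $c_n\to c$ in $\mathrm{Lip}_L$. For sequences $c_n=\lambda_nc$ in $\mathrm{Lip}_L$ with $\lambda_n\to1$, the convergence holds without regularity.*

**Lemma 3.3.** *Suppose that for almost every $y_1\in S_1$, the derivative $\partial c/\partial y_1$ exists at some point $(y_1,y_0)$ in the support of an optimal coupling. Then $c$ is regular at $F$. In particular, a cost that is differentiable in $y_1$ is regular at every $F$, and every cost is regular when $S_1$ has measure zero.*

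Lemma 3.3 is the familiar first step in proofs of uniqueness (Santambrogio, 2015, proposition 7.18; Staudt et al., 2022). An irregular example is $c=|y_1-y_0|$ with $P_1=P_0$ uniform.

## 4 Identification

Let $\Pi=\{\pi\in\mathcal P^M:A\pi_x=F_x\text{ for all }x\}$. Let $\gamma^L$ and $\gamma^H$ be the minimum and maximum of $\Gamma(\cdot,\eta)$ on $\Pi$, attained on the sets $\Pi^L$ and $\Pi^H$. For $\tilde\xi=(\tilde F,e)\in\mathbb B^M\times\mathbb R^K$ define

$$
J(\pi;\tilde\xi)=\Gamma(\pi,e)+\Lambda\sum_x\|A\pi_x-\tilde F_x\|,\qquad T^L(\tilde\xi)=\min_{\pi\in\mathcal P^M}J(\pi;\tilde\xi).
$$

Let $-T^H$ be the same map with $-\Gamma$ in place of $\Gamma$, and set $T=(T^L,T^H)$.

**Theorem 4.1.** *Under assumptions 1 and 2, the sharp identified set for $\gamma$ is $[\gamma^L,\gamma^H]$. Moreover $T(\xi)=(\gamma^L,\gamma^H)$, and $\Pi^L$ is the set of minimizers of $J(\cdot;\xi)$.*

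## 5 Estimators

Form $\hat\xi$ by using sample means in (1) and in the shares, and set

$$(\hat\gamma^L,\hat\gamma^H)=T(\hat\xi).$$

With exogenous treatment, these are the extremes of $\Gamma(\cdot,\hat\eta)$ over couplings of the empirical marginals. In example 2.1 they then equal the estimators of Ober-Reynolds (2023). With or without noncompliance, it suffices to search over distributions on pairs of observed outcomes (appendix B). The program is therefore finite dimensional, though it need not be convex.

### 5.1 Weak convergence

**Assumption 3 (Influence function).** For each $x$, at least one of the following holds.

(i) $c_x(\pi,\eta)$ is regular at $F_x$ for every $\pi\in\Pi^L$, and $-c_x(\pi,\eta)$ is regular at $F_x$ for every $\pi\in\Pi^H$.

(ii) All the functions $c_x(\pi,e)$ are scalar multiples of one function.

Example 2.1 satisfies (ii). By lemma 3.3, examples 2.2 to 2.4 satisfy (i) whatever the distribution of the data.

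For $h=((h_x)_x,h_\eta)\in\mathbb B^M\times\mathbb R^K$, with $c_x$ and $\nabla$ evaluated at $(\pi,\eta)$, let

$$
D^L_\pi(h)=\nabla^\top h_\eta+\sum_x\max_{k\in\Psi_{c_x}(F_x)}\langle h_x,k\rangle,\qquad
D^H_\pi(h)=\nabla^\top h_\eta-\sum_x\max_{k\in\Psi_{-c_x}(F_x)}\langle h_x,k\rangle.
$$

Let $\mathbb G$ be the centered Gaussian limit of $H_n=\sqrt n(\hat\xi-\xi)$, given by lemma C.1. Say that the optimizers have a *common derivative* if $((c_x)_x,\nabla)$, evaluated at $(\pi,\eta)$, is constant on $\Pi^L$ and constant on $\Pi^H$.

**Theorem 5.1 (Weak convergence).** *Suppose assumptions 1 and 2 hold.*

1. *$(\hat\gamma^L,\hat\gamma^H)-(\gamma^L,\gamma^H)=O_p(n^{-1/2})$.*
2. *Under assumption 3, $T$ is Hadamard directionally differentiable at $\xi$, with*
$$T'(h)=\Big(\min_{\pi\in\Pi^L}D^L_\pi(h),\ \max_{\pi\in\Pi^H}D^H_\pi(h)\Big),$$
*and*
$$\sqrt n\big((\hat\gamma^L,\hat\gamma^H)-(\gamma^L,\gamma^H)\big)\rightsquigarrow T'(\mathbb G).$$
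3. *Suppose assumption 3(i) holds for every $x$ and the optimizers have a common derivative. Suppose also that each $P_{d|x}$ has the same support as $Y\mid D=d,X=x$, and that for each $x$ at least one of the two supports is an interval. Then $T'(\mathbb G)$ is centered bivariate normal.*

For a single moment, Lipschitz continuity of the cost is enough. This does not extend even to two moments.

**Theorem 5.2 (Failure with two Lipschitz moments).** *There are continuous piecewise linear costs $m_1,m_2$ on $[0,3]^2$, a continuously differentiable $g:\mathbb R^2\to\mathbb R$, and a randomized experiment with full compliance and no covariates with the following property. For $\gamma=g(E[m_1(Y_1,Y_0)],E[m_2(Y_1,Y_0)])$, assumptions 1 and 2 hold, but $\sqrt n(\hat\gamma^L-\gamma^L)$ does not converge in distribution.*

### 5.2 Inference

Let $\hat\xi^*$ be the nonparametric bootstrap version of $\hat\xi$, and let $H_n^*=\sqrt n(\hat\xi^*-\hat\xi)$.

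#### 5.2.1 Estimating the limit distribution

The first procedure below is the rescaled bootstrap of Dümbgen (1993) and Hong and Li (2018).

**Theorem 5.3.** *Let assumptions 1 to 3 hold, $t_n\downarrow0$ and $\sqrt n\,t_n\to\infty$. The conditional law of $\{T(\hat\xi+t_nH_n^*)-T(\hat\xi)\}/t_n$ converges weakly in probability to the law of $T'(\mathbb G)$. Under the conditions of part 3 of theorem 5.1, so does the conditional law of $\sqrt n\{T(\hat\xi^*)-T(\hat\xi)\}$.*

#### 5.2.2 Confidence sets

Covering the identified set requires only one-sided control of each estimation error, and this is available without assumption 3. For $\tilde\xi=(\tilde F,e)$ define

$$
Q_t(h;\pi,\tilde\xi)=\nabla(\pi,e)^\top h_\eta+\sum_x\frac{OT_{c_x(\pi,e)}(\tilde F_x+th_x)-OT_{c_x(\pi,e)}(\tilde F_x)}{t}.
$$

Let $\omega(\lambda)$ be the supremum of

$$\sum_x\|c_x(\pi,e)-c_x(\tilde\pi,\tilde e)\|_\infty+\|\nabla(\pi,e)-\nabla(\tilde\pi,\tilde e)\|$$

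over arguments with $\|e-\tilde e\|\le\lambda$ and $\sup_B|\pi_x(B)-\tilde\pi_x(B)|\le\lambda$ for all $x$. This modulus depends only on $\Gamma$, and it vanishes as $\lambda\downarrow0$ by uniform continuity. Hence there are sequences with

$$
t_n\to0,\qquad \lambda_n:=\frac1{\sqrt n\,t_n}\to0,\qquad \frac{\omega(\lambda_n)}{t_n}\to0. \tag{4}
$$

If $\omega(\lambda)=O(\lambda)$, one may take $t_n=n^{-1/5}$. Set

$$
\hat U^L(h)=\max\big\{Q_{t_n}(h;\pi,\hat\xi):J(\pi;\hat\xi)\le\hat\gamma^L+t_n\big\},
$$

and let $\hat U^H$ be the same map for $-\Gamma$. Let $\hat q$ be the conditional $1-\alpha$ quantile of $\max\{\hat U^L(H_n^*),\hat U^H(H_n^*)\}$. The confidence set is

$$CS_n(\varepsilon)=\Big[\hat\gamma^L-\frac{\hat q+\varepsilon}{\sqrt n},\ \hat\gamma^H+\frac{\hat q+\varepsilon}{\sqrt n}\Big].$$

Fix $\kappa>0$. Let $\mathcal M$ contain every distribution satisfying assumption 1 for which all $P(X=x,Z=z)$ and $P(D_1>D_0\mid X=x)$ are at least $\kappa$, and the $\kappa$-ball around $\eta$ lies in $N$.

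**Theorem 5.4 (Uniform coverage).** *Suppose assumption 2 and (4) hold and the functions $\eta_d$ are bounded.*

1. *For every $\varepsilon>0$,*
$$\liminf_{n\to\infty}\ \inf_{P\in\mathcal M}P\big([\gamma^L,\gamma^H]\subseteq CS_n(\varepsilon)\big)\ge1-\alpha.$$
*The endpoints of $CS_n(\varepsilon)$ are within $O_p(n^{-1/2})$ of $\gamma^L$ and $\gamma^H$, uniformly over $\mathcal M$.*
2. *Fix $P\in\mathcal M$ at which assumption 3 holds and the optimizers have a common derivative. Suppose the cdf of $\max\{T'(\mathbb G)_1,-T'(\mathbb G)_2\}$ is continuous and strictly increasing at its $1-\alpha$ quantile. Then the coverage probability of $CS_n(0)$ tends to $1-\alpha$.*

Hong and Li (2018) use finite differences to control size uniformly for convex maps. Here $T^L$ need not be convex, and the proof bounds it above by a convex map with a uniformly small error. The constant $\varepsilon$ follows Andrews and Shi (2013).

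## 6 Extensions

Theorem 3.2 also gives convergence jointly over a continuum of costs. For $c=(c_x)_x$ let $\theta^L(c)=\sum_xs_xOT_{c_x}(F_x)$, and let $\hat\theta^L(c)$ be its sample analogue. Write $\mathbb G_x$ and $\mathbb G_{s,x}$ for the components of $\mathbb G$ belonging to $F_x$ and $s_x$.

**Theorem 6.1.** *Let assumption 1 hold. Let $\mathcal C\subset(\mathrm{Lip}_L)^M$ be compact, with $c_x$ regular at $F_x$ for every $c\in\mathcal C$ and every $x$. Then $\sqrt n(\hat\theta^L-\theta^L)$ converges weakly in $C(\mathcal C)$ to*

$$c\mapsto\sum_x\Big\{\mathbb G_{s,x}\,OT_{c_x}(F_x)+s_x\max_{k\in\Psi_{c_x}(F_x)}\langle\mathbb G_x,k\rangle\Big\}.$$

*The rescaled bootstrap consistently estimates the law of this process.*

For a vector $m$ of continuously differentiable moments, take $\mathcal C=\{a^\top m:\|a\|=1\}$. The identified set is $\{\theta:a^\top\theta\ge\theta^L(a^\top m)\text{ for all unit }a\}$, so theorem 6.1 is a limit theorem for its support function. With exogenous treatment, $\sqrt n$ times the Hausdorff distance between the sample and population sets converges to the uniform norm of the limit process.

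Moment conditions $E[m(Y_1,Y_0,X,\beta)\mid D_1>D_0]=0$ are handled by indexing the costs by $(a,\beta)$, with $\beta$ in a compact set and $m$ continuously differentiable. As in Fan et al. (2025), $\beta$ is in the identified set exactly when $\theta^L(a^\top m(\cdot,\beta))\le0$ for all unit $a$. The set $\{\beta:\max_a\hat\theta^L(a^\top m(\cdot,\beta))\le q/\sqrt n\}$ therefore covers the identified set whenever $\sup\sqrt n(\hat\theta^L-\theta^L)\le q$.

## 7 Conclusion

Sharp bounds on smooth functionals of the joint distribution have a $\sqrt n$ limit theory that needs no uniqueness and no regularity of the marginals. With merely Lipschitz influence functions the limit can fail to exist, but the rate and uniformly valid inference remain.

## A Appendix: properties of optimal transport

One construction is used repeatedly. If $F$ is a pair of cdfs and $\pi\in\mathcal P$, there is $\tilde\pi\in\mathcal P$ with

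$$
A\tilde\pi=F,\qquad\Big|\int c\,d(\tilde\pi-\pi)\Big|\le L\|A\pi-F\|\quad\text{for all }c\in\mathrm{Lip}_L. \tag{5}
$$

To obtain it, draw $(Y_1,Y_0)\sim\pi$. Then draw each $\tilde Y_d$ given $Y_d$ from the quantile coupling with the target marginal. For this coupling, $E|Y_d-\tilde Y_d|$ is the $L^1$ distance between the two cdfs.

**Proof of lemma 3.1.** Let $\mathcal L$ be the set of pairs of $\Lambda$-Lipschitz functions that both vanish at $\bar y$. It is convex and compact. Uniform convergence in $\mathcal L$ implies weak-* convergence of derivatives, so $\langle h,k\rangle$ is jointly continuous on $\mathbb B\times\mathcal L$. Also $\Lambda\|h\|=\max_{k\in\mathcal L}\langle h,k\rangle$, and integration by parts gives $\langle A\pi,k\rangle=\int\varphi\oplus\psi\,d\pi$ on $\mathcal L$. The minimax theorem yields

$$OT_c(F)=\max_{k\in\mathcal L}\Big\{\langle F,k\rangle+\min_{\mathcal Y^2}(c-\varphi\oplus\psi)\Big\}.$$

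Adding the inner minimum to $\psi$ gives the dual formula. Berge's maximum theorem gives the rest of part 1.

The Lipschitz and convexity claims follow from the display, and convexity makes the quotient monotone. For $k\in\Psi_c(F)$ and $k_t\in\Psi_c(F+th)$, the quotient lies between $\langle h,k\rangle$ and $\langle h,k_t\rangle$. Limit points of $k_t$ lie in $\Psi_c(F)$, which proves part 2. Part 3 follows from (5), $\Lambda>L$ and integration by parts. ∎

Two consequences are used below. For a potential and an optimal coupling $\pi$, the continuous function $c-\varphi\oplus\psi\ge0$ has zero integral, so it vanishes on $\operatorname{supp}\pi$. By compactness, the projections of $\operatorname{supp}\pi$ are $S_1$ and $S_0$.

**Proof of lemma 3.3.** Take two potentials. Almost every $y_1\in S_1$ is interior to $\mathcal Y$, is a point of differentiability of $\varphi$ and $\varphi^\circ$, and has a partner $y_0$ as in the statement. Both $c(\cdot,y_0)-\varphi$ and $c(\cdot,y_0)-\varphi^\circ$ are minimized at $y_1$. Hence both potentials have derivative $\partial c(y_1,y_0)/\partial y_1$ there. ∎

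The next lemma reduces theorem 3.2 to a construction on the supports. The argument $F$ of $\Psi$ is suppressed.

**Lemma A.1.** *Let $c,\tilde c\in\mathrm{Lip}_L$ with $\|c-\tilde c\|_\infty\le\epsilon$, and let $(\varphi,\psi)\in\Psi_c$. Let $\tilde\varphi$ and $\tilde\psi$ be continuous on $S_1$ and $S_0$, and within $\epsilon$ of $\varphi$ and $\psi$ there. Suppose $\tilde\varphi\oplus\tilde\psi\le\tilde c$ on $S_1\times S_0$ and $\int\tilde\varphi\,dP_1+\int\tilde\psi\,dP_0=OT_{\tilde c}(F)$. Then some element of $\Psi_{\tilde c}$ is within $4\epsilon$ of $(\varphi,\psi)$ in each coordinate, on all of $\mathcal Y$.*

**Proof.** The constraint binds on the support of an optimal coupling for $\tilde c$. Hence $\tilde\varphi=\min_{y_0\in S_0}\{\tilde c(\cdot,y_0)-\tilde\psi(y_0)\}$ on $S_1$, so $\tilde\varphi$ is $L$-Lipschitz. The same holds for $\tilde\psi$. Put

$$\underline\varphi(y)=\max_{y'\in S_1}\{\tilde\varphi(y')-\Lambda|y-y'|\},$$

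and define $\underline\psi$ likewise. These are $\Lambda$-Lipschitz extensions of $\tilde\varphi$ and $\tilde\psi$. The Lipschitz bounds on $\tilde c$, $\varphi$ and $\psi$ give

$$\underline\varphi\oplus\underline\psi\le\tilde c,\qquad\underline\varphi\le\varphi+\epsilon,\qquad\underline\psi\le\psi+\epsilon.$$

Let $\hat\varphi=\max\{\underline\varphi,\varphi-2\epsilon\}$ and $\hat\psi=\max\{\underline\psi,\psi-2\epsilon\}$. Then $\hat\varphi\oplus\hat\psi$ is a maximum of four sums. One is $\underline\varphi\oplus\underline\psi$, and the other three are at most $c-\epsilon\le\tilde c$. So the pair is feasible.

It is also $\Lambda$-Lipschitz, agrees with $(\tilde\varphi,\tilde\psi)$ on the supports, and is within $2\epsilon$ of $(\varphi,\psi)$. Moving the constant $\hat\varphi(\bar y)$ from $\hat\varphi$ to $\hat\psi$ gives an element of $\Psi_{\tilde c}$ and adds at most $2\epsilon$ to the distance. ∎

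**Proof of theorem 3.2.** *Sufficiency.* Let $c$ be regular and $c_n\to c$. By lemma 3.1, every subsequence has a further subsequence along which some $(\varphi_n,\psi_n)\in\Psi_{c_n}$ converges to some $(\varphi^\circ,\psi^\circ)\in\Psi_c$. Given upper hemicontinuity and compactness, it suffices to approximate an arbitrary $(\varphi,\psi)\in\Psi_c$ along such a subsequence.

Put $u=\varphi-\varphi^\circ$ and $w=\psi^\circ-\psi$, and let $\pi$ be an optimal coupling for $c$. Both potentials bind on $\operatorname{supp}\pi$, so

$$
u(y_1)=w(y_0)\ \text{ on }\operatorname{supp}\pi,\qquad R:=u(S_1)=w(S_0). \tag{6}
$$

The set $R$ is compact. Since $u$ is Lipschitz, the Lebesgue measure of $R$ is at most $\int_{S_1}|u'|=0$.

Let $\delta_n=\|c_n-c\|_\infty+\|\varphi_n-\varphi^\circ\|_\infty+\|\psi_n-\psi^\circ\|_\infty$. Feasibility of $(\varphi,\psi)$ gives $c-\varphi^\circ\oplus\psi^\circ\ge u(y_1)-w(y_0)$. Together with feasibility of $(\varphi_n,\psi_n)$, this yields

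$$
c_n-\varphi_n\oplus\psi_n\ \ge\ \big(u(y_1)-w(y_0)-\delta_n\big)_+. \tag{7}
$$

Now flatten the identity map near $R$:

$$f_n(a)=\int_0^a1\{\operatorname{dist}(t,R)>\delta_n\}\,dt.$$

Because $R$ is compact and null, the measure of its $\delta_n$-neighborhood tends to zero. Thus $f_n(a)\to a$ uniformly. The function $f_n$ is nondecreasing, 1-Lipschitz, and constant on $[b,b+\delta_n]$ for each $b\in R$. Hence

$$f_n(a)-f_n(b)\le(a-b-\delta_n)_+\qquad\text{for }a,b\in R. \tag{8}$$

Define $\tilde\varphi_n=\varphi_n+f_n\circ u$ and $\tilde\psi_n=\psi_n-f_n\circ w$. By (7) and (8), $\tilde\varphi_n\oplus\tilde\psi_n\le c_n$ on $S_1\times S_0$. By (6), $\int f_n\circ u\,dP_1=\int f_n\circ w\,dP_0$, so the dual objective is still $OT_{c_n}(F)$. Finally $(\tilde\varphi_n,\tilde\psi_n)\to(\varphi,\psi)$ uniformly. Lemma A.1 completes the argument.

*Multiples.* If $c_n=\lambda_nc$ with $\lambda_n\to1$, apply lemma A.1 to $(\lambda_n\varphi,\lambda_n\psi)$.

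*Necessity.* Extend $c$ to $\mathbb R^2$ by projecting each coordinate onto $\mathcal Y$, and mollify. This gives smooth $c_n\to c$ in $\mathrm{Lip}_L$, each regular by lemma 3.3. Suppose $\Psi_{c_n}\to\Psi_c$. Then any difference $u=\varphi-\varphi^\circ$ for $c$ is a uniform limit of such differences $u_n$ for $c_n$. Since $u_n'\to u'$ weak-*, we get $\int_{S_1}(u')^2=\lim_n\int_{S_1}u_n'u'=0$. ∎

## B Appendix: identification

**Proof of theorem 4.1.** The true $\pi$ lies in $\Pi$. Replacing it by any other element of $\Pi$, with outcomes still drawn independently of $Z$ given $X$, preserves assumption 1 and the law of the data (Ober-Reynolds, 2023, appendix A). Since $\Pi$ is compact and convex, its continuous image is $[\gamma^L,\gamma^H]$.

Given $\pi\in\mathcal P^M$, apply (5) in each cell to obtain $\tilde\pi\in\Pi$. Integrating (2) along the segment between them gives

$$\Gamma(\tilde\pi,\eta)\le J(\pi;\xi)-(\Lambda-L)\sum_x\|A\pi_x-F_x\|.$$

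So every minimizer of $J(\cdot;\xi)$ lies in $\Pi$, where $J=\Gamma$. The same argument applies to $-\Gamma$. ∎

*Reduction to observed outcomes.* Let $G$ be the cdf of $Y_d$ under $\pi_x$, and let $y_{(1)}<\dots<y_{(m)}$ be the observed outcomes in cell $(d,x)$. Set $\tilde G=0$ below $y_{(1)}$ and $\tilde G=1$ from $y_{(m)}$ on. On $[y_{(i)},y_{(i+1)})$, let $\tilde G$ be the point of $[G(y_{(i)}),G(y_{(i+1)}-)]$ nearest to the constant value of $\hat F_{d|x}$.

Then $\tilde G$ is a cdf supported on observed outcomes, and it lies between $G$ and $\hat F_{d|x}$ pointwise. Changing the marginal to $\tilde G$ through (5) lowers the penalty by $\Lambda\|G-\tilde G\|_1$ and changes $\Gamma$ by at most $L\|G-\tilde G\|_1$.

## C Appendix: weak convergence

### C.1 First stage

**Lemma C.1.** *Under assumption 1, $H_n\rightsquigarrow\mathbb G$ for a centered Gaussian element $\mathbb G$ of $\mathbb B^M\times\mathbb R^K$. The bounded Lipschitz distance between the conditional law of $H_n^*$ and the law of $H_n$ tends to zero in probability. If the $\eta_d$ are bounded, the last statement and $\|H_n\|=O_p(1)$ hold uniformly over $\mathcal M$.*

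**Proof.** Let $O$ collect the indicators $1\{D=d,X=x,Z=z\}$, their products with $\eta_d(Y)$, and their products with $1\{Y\le\cdot\}\in L^2(\mathcal Y)$. It is a square integrable element of a separable Hilbert space. By (1), $\xi$ is a smooth function of $E[O]$, and $\hat\xi$ is the same function of the sample mean. The first two claims follow from the Hilbert space central limit theorem, its bootstrap version (Giné and Zinn, 1990), and the delta method. The event that an estimated denominator vanishes has probability tending to zero.

With bounded $\eta_d$, the vector $O$ lies in a fixed compact set. For any $\epsilon>0$ it is therefore always within $\epsilon$ of its projection on a fixed finite-dimensional subspace. The centered and scaled mean of the residual has second moment at most $\epsilon^2$ under every law, including the empirical one. For the projection, the central limit theorem and consistency of the sample covariance hold uniformly over laws on a bounded set. On $\mathcal M$, the map from $E[O]$ to $\xi$ has uniformly bounded first and second derivatives in a neighborhood of fixed size. Letting $\epsilon\downarrow0$ gives the uniform claims. ∎

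I use two results of Fang and Santos (2019, theorems 2.1 and 3.1). If $T$ is Hadamard directionally differentiable at $\xi$ and $H_n\rightsquigarrow\mathbb G$, then $\sqrt n\{T(\hat\xi)-T(\xi)\}\rightsquigarrow T'(\mathbb G)$. If also the bootstrap is consistent for $\mathbb G$ and $T'$ is linear on the support of $\mathbb G$, then the bootstrap is consistent for $T'(\mathbb G)$.

### C.2 Proof of theorem 5.1

There is a constant $C$, depending only on $\Gamma$ and $\Lambda$, such that $J(\pi;\cdot)$ is $C$-Lipschitz for every $\pi$. Hence $T$ is Lipschitz, and part 1 follows from lemma C.1.

For a Lipschitz map, directional differentiability implies Hadamard directional differentiability. So for part 2 it suffices to fix $h$ and differentiate $v(t)=T^L(\xi+th)$ at $0+$. The upper bound is the lower bound for $-\Gamma$, with the sign reversed. Below, $t$ and $\tau$ lie in an interval $[0,t_0]$ on which $\eta+th_\eta\in N$.

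*Step 1: comparison with a linear problem.* Let $\pi^t$ be any minimizer of $J(\cdot;\xi+th)$. Let $c_x^t$ and $\nabla^t$ be the derivatives at $(\pi^t,\eta+th_\eta)$. Define the convex function

$$\ell_t(\tau)=\tau(\nabla^t)^\top h_\eta+\sum_xOT_{c_x^t}(F_x+\tau h_x).$$

Fix $\tau$, and let $\tilde\pi_x$ attain $OT_{c_x^t}(F_x+\tau h_x)$. Use $\pi^t+\lambda(\tilde\pi-\pi^t)$ as a candidate at $t+\lambda(\tau-t)$. By (2) and convexity of the norm, as $\lambda\downarrow0$,

$$
\begin{aligned}
v(t+\lambda(\tau-t))-v(t)\le{}&\lambda\sum_x\Big\{\int c_x^t\,d\tilde\pi_x+\Lambda\|A\tilde\pi_x-F_x-\tau h_x\|\Big\}\\
&-\lambda\sum_x\Big\{\int c_x^t\,d\pi_x^t+\Lambda\|A\pi_x^t-F_x-th_x\|\Big\}\\
&+\lambda(\tau-t)(\nabla^t)^\top h_\eta+o(\lambda).
\end{aligned}
$$

Each term of the second sum is at least $OT_{c_x^t}(F_x+th_x)$. Therefore

$$
v(t+\lambda(\tau-t))-v(t)\le\lambda\{\ell_t(\tau)-\ell_t(t)\}+o(\lambda). \tag{9}
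$$

*Step 2: upper bound.* Take $t=0$ and any $\pi^0\in\Pi^L$. Divide (9) by $\lambda\tau$, let $\lambda\downarrow0$, and then let $\tau\downarrow0$. Lemma 3.1 gives

$$\limsup_{t\downarrow0}\frac{v(t)-v(0)}t\le\inf_{\pi\in\Pi^L}D_\pi^L(h).$$

*Step 3: lower bound.* As in the envelope theorem of Milgrom and Segal (2002), I bound $v'$ almost everywhere and integrate. Let $t>0$ be a point where the Lipschitz function $v$ is differentiable. Taking $\tau=0$ in (9) and using convexity of $\ell_t$,

$$
v'(t)\ge\frac{\ell_t(t)-\ell_t(0)}t\ge\ell_t'(0+)=(\nabla^t)^\top h_\eta+\sum_x\max_{k\in\Psi_{c_x^t}(F_x)}\langle h_x,k\rangle. \tag{10}
$$

The right side involves the perturbed costs but the unperturbed marginals.

Take any sequence of such $t$ tending to zero. Along a subsequence, $\pi^t$ converges to a minimizer $\pi$ of $J(\cdot;\xi)$, and $\pi\in\Pi^L$ by theorem 4.1. Then $c_x^t\to c_x(\pi,\eta)$ and $\nabla^t\to\nabla(\pi,\eta)$.

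Theorem 3.2 gives $\Psi_{c_x^t}(F_x)\to\Psi_{c_x(\pi,\eta)}(F_x)$. Under assumption 3(i) this is immediate. Under 3(ii), either the limit cost is zero and hence regular, or $c_x^t$ is the limit cost times a scalar tending to one. So the right side of (10) converges to $D_\pi^L(h)$.

It follows that $\liminf v'(t)\ge\inf_{\pi\in\Pi^L}D_\pi^L(h)$ as $t\downarrow0$ through points of differentiability. Integrating $v'$ gives the bound matching step 2. The same use of theorem 3.2 shows that $\pi\mapsto D_\pi^L(h)$ is continuous on the compact set $\Pi^L$, so the infimum is attained. The delta method proves part 2.

*Step 4: normality.* Under the conditions of part 3, take two potentials $k$ and $k^\circ$ for the same cell and bound. The set $R$ in (6) is null. It is also the continuous image of an interval, so it is a single point. Thus $u$ and $w$ are constant on the supports.

The signed measures $\hat P_{d|x}-P_{d|x}$ have total mass zero and are almost surely carried by those supports. Hence $\langle H_{n,x},k-k^\circ\rangle=0$ for all such pairs. These equations define a closed subspace, which contains $\mathbb G$ almost surely by the portmanteau theorem. Since the optimizers have a common derivative, $T'$ is continuous and linear on that subspace. ∎

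### C.3 Proof of theorem 5.2

I construct a family of examples in which two incompatible behaviors are each dense, and then apply the Baire category theorem.

*The family.* On $[0,3]$ let $\ell(y)=\min\{y,1,3-y\}$ and $b(y)=\min\{(y-1)_+,1\}$. Set

$$m_1=|\ell(y_1)-\ell(y_0)|,\qquad m_2=|b(y_1)-b(y_0)|.$$

The map $(\ell,b)$ identifies $[0,1]\cup[2,3]$ with $E=[0,1]\times\{0,1\}$. Treatment is a fair coin. Let $Y_1$ have law $\nu$ on $E$, and let $Y_0$ have the law $\bar\nu$ obtained by replacing $b$ with $1-b$. Put $\sigma=\nu(\cdot\times\{0\})-\nu(\cdot\times\{1\})$, with total variation $|\sigma|$.

For $r\in[0,1]$, let $W(r)$ be the transport cost between $\nu$ and $\bar\nu$ for the pseudometric $m_1+rm_2$. It is concave in $r$. Up to constants, the 1-Lipschitz functions for this pseudometric are

$$\mathcal F_r=\big\{a(\ell)+(1-2b)z(\ell):\ a(0)=0,\ |a'|+|z'|\le1\text{ a.e.},\ |z|\le r/2\big\}.$$

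Kantorovich–Rubinstein duality gives

$$
W(r)=\max_{f\in\mathcal F_r}\int f\,d(\nu-\bar\nu)=\max_{|z'|\le1,\ |z|\le r/2}2\int z\,d\sigma\ \le\ r|\sigma|. \tag{11}
$$

Let $\mathcal E$ be the set of continuous, convex, nondecreasing functions $\chi$ on $[0,1]$ with $\chi(0)=0$, under the uniform norm. For $\chi\in\mathcal E$ define

$$g(\theta_1,\theta_2)=\min_{r\in[0,1]}\{\theta_1+r\theta_2-W(r)+\chi(r)\}.$$

If $\chi$ is strictly convex, the minimizer is unique and continuous in $\theta_2$. Then $g$ is continuously differentiable and assumption 2 holds.

For any $\chi\in\mathcal E$, let $\hat\gamma^L$ be the minimum over couplings of the empirical marginals, set to zero if an arm is empty. Exchanging the minima over couplings and over $r$ gives $\gamma^L=0$ and

$$\sqrt n\,\hat\gamma^L=\min_{r\in[0,1]}\{B_n(r)+\sqrt n\,\chi(r)\},\qquad B_n(r)=\sqrt n\{\hat W(r)-W(r)\}.$$

Let $\mathbb G_nf=\sqrt n\int f\,d\{(\hat P_1-\hat P_0)-(\nu-\bar\nu)\}$. The bounded Lipschitz class $\mathcal F_1$ is Donsker, so $\sup_r|B_n(r)|=O_p(1)$. The limit of $\mathbb G_nf$ is centered normal with variance $2\operatorname{Var}_\nu f+2\operatorname{Var}_{\bar\nu}f\le4\|f\|_\infty^2$.

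Let $\mathcal N=\{\nu:\operatorname{Var}_\nu\ell>1/16\}$, with the weak topology. The product $\mathcal N\times\mathcal E$ is nonempty and completely metrizable. With $\zeta(t)=\min\{t_+,1\}$, put

$$p_n(\nu,\chi)=E[\zeta(\sqrt n\,\hat\gamma^L)],\qquad p_*=E[\zeta(\mathrm N(0,1/4))]>0.$$

For each treatment assignment, $\hat\gamma^L$ is jointly continuous in the outcomes, $\nu$ and $\chi$. Hence each $p_n$ is continuous.

*Step 1: $\liminf_np_n\ge p_*$ on a dense set.* Pairs with $\chi(r)\ge\delta r$ for some $\delta>0$ are dense. Fix one. Choose a Lipschitz $\rho$ with $|\rho|\le1$ and $\int\rho\,d\sigma\ge|\sigma|-\delta$, and let $2C_\rho>0$ be a Lipschitz constant for it. For $r\le1/C_\rho$, the function

$$f_r=(1-C_\rho r)\ell+(1-2b)\,r\rho(\ell)/2$$

lies in $\mathcal F_r$. By (11), $\int f_r\,d(\nu-\bar\nu)\ge W(r)-\delta r$. Hence, uniformly over $r\le n^{-1/4}$,

$$B_n(r)+\sqrt n\,\chi(r)\ge\mathbb G_nf_r=\mathbb G_n\ell+o_p(1).$$

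For larger $r$ the left side is at least $\delta n^{1/4}-O_p(1)$. The limiting variance of $\mathbb G_n\ell$ exceeds $1/4$, which proves the claim.

*Step 2: $\limsup_np_n<p_*/3$ on a dense set.* Start from any pair, and take an arbitrarily small $r_0\in(0,p_*/9)$. Replace $\chi$ by $(\chi-\chi(r_0))_+$, and approximate $\nu$ by a finitely supported $\nu_0$ with signed measure $\sigma_0$.

For $(\sigma_0,r_0)$, problem (11) has a maximizer $z^*$ with finitely many linear pieces, all of slope $\pm1$. Indeed, only the values at the atoms matter. Consecutive values can be joined at unit slope, and the remaining length filled with small teeth that stay in $[-r_0/2,r_0/2]$.

Since $(z^*)'$ is a step function, there is a nonzero finitely supported signed measure $\sigma_1$ with $\int z\,d\sigma_1=\int_0^1z'(z^*)'$ for all Lipschitz $z$. Let $\nu_1$ place $\sigma_1^+/|\sigma_1|$ on $b=0$ and $\sigma_1^-/|\sigma_1|$ on $b=1$. Take $\nu=(1-\lambda)\nu_0+\lambda\nu_1$ with $\lambda>0$ small.

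The function $z^*$ maximizes both $\int z\,d\sigma_0$ and $\int z\,d\sigma_1$. Every maximizer for $\nu$ must therefore do the same, which forces $z'=(z^*)'$ almost everywhere. The constraint $|a'|+|z'|\le1$ then forces $a=0$. So every optimal $f\in\mathcal F_{r_0}$ equals $(1-2b)(z^*+t)$ for some constant $|t|\le r_0$.

Let $\hat f$ solve the sample problem at $r_0$. By compactness and uniform convergence, its distance to the optimal set is $o_p(1)$. Since $\chi(r_0)=0$, asymptotic equicontinuity gives

$$\sqrt n\,\hat\gamma^L\le B_n(r_0)\le\mathbb G_n\hat f\le|\mathbb G_n\{(1-2b)z^*\}|+r_0|\mathbb G_n(1-2b)|+o_p(1).$$

The variance bound yields $\limsup_np_n\le3r_0<p_*/3$.

*Step 3: category.* For each $j$, the sets

$$\{p_n>2p_*/3\text{ for some }n\ge j\},\qquad\{p_n<p_*/3\text{ for some }n\ge j\}$$

are open, and they are dense by steps 1 and 2. For rationals $r<r'$ in $[0,1]$, the set where $2\chi((r+r')/2)<\chi(r)+\chi(r')$ is also open and dense, since a small quadratic can be added to $\chi$.

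By the Baire category theorem, some $(\nu,\chi)$ lies in all these sets. For this pair $\chi$ is strictly convex and $p_n$ does not converge. As $\zeta$ is bounded and continuous, $\sqrt n(\hat\gamma^L-\gamma^L)$ has no limit in distribution. ∎

## D Appendix: inference and extensions

The following fact is used three times. Let $U_n$ be maps, possibly depending on the data, that share a Lipschitz constant and satisfy $U_n(h)\to U(h)$ in probability for each $h$. Then

$$
\text{the conditional law of }U_n(H_n^*)\text{ converges weakly in probability to that of }U(\mathbb G). \tag{12}
$$

To see this, cover a compact set carrying most of the law of $\mathbb G$ by finitely many small open balls. Use convergence at their centers together with lemma C.1.

**Proof of theorem 5.3.** Let $U_n(h)=\{T(\hat\xi+t_nh)-T(\hat\xi)\}/t_n$. Since $T$ is Lipschitz, replacing $\hat\xi$ by $\xi$ changes $U_n(h)$ by $O_p(1/(\sqrt n\,t_n))$. Thus $U_n(h)\to T'(h)$ in probability, and (12) applies. The second claim follows from step 4 of appendix C.2 and the bootstrap delta method. ∎

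**Proof of theorem 5.4.** *Part 1.* All stochastic orders here are uniform over $\mathcal M$. For each $P$ fix $\pi\in\Pi^L$, and put $Q^L(h)=Q_{t_n}(h;\pi,\xi)$. Define $Q^H$ likewise for $-\Gamma$, and let $Q=\max\{Q^L,Q^H\}$. This map is nonrandom, with a Lipschitz constant independent of $n$ and $P$. Since $\sqrt n\lambda_n\to\infty$, we may work on the event $\|\hat\eta-\eta\|\le\lambda_n$.

Let $\tilde\pi_x$ attain $OT_{c_x(\pi,\eta)}(F_x+t_nH_{n,x})$. Note that

$$\hat F_x=(1-\lambda_n)F_x+\lambda_n(F_x+t_nH_{n,x}).$$

Use $\pi+\lambda_n(\tilde\pi-\pi)$ as a candidate for $\hat\gamma^L$. Integrating (2) shows that linearizing $\Gamma$ at $(\pi,\eta)$ incurs an error of at most $3\lambda_n\omega(\lambda_n)$. The convexity argument leading to (9) then gives

$$\sqrt n(\hat\gamma^L-\gamma^L)\le Q^L(H_n)+3\omega(\lambda_n)/t_n.$$

The same holds for $-\Gamma$. By (4),

$$
\Delta_n:=\sqrt n\max\{\hat\gamma^L-\gamma^L,\ \gamma^H-\hat\gamma^H\}\le Q(H_n)+o_p(1). \tag{13}
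$$

Next, $J(\pi;\hat\xi)-\hat\gamma^L\le2C\|\hat\xi-\xi\|=o_p(t_n)$. So $\pi$ is feasible in the definition of $\hat U^L$ with probability tending to one. By lemma 3.1, for all $\pi'$ and $h$,

$$
|Q_{t_n}(h;\pi',\hat\xi)-Q_{t_n}(h;\pi',\xi)|\le\frac{2\Lambda\sum_x\|\hat F_x-F_x\|+2\omega(\lambda_n)}{t_n}+\omega(\lambda_n)\|h_\eta\|. \tag{14}
$$

Hence $\max\{\hat U^L(H_n^*),\hat U^H(H_n^*)\}\ge Q(H_n^*)-o_p(1)$.

Let $G_n$ be the cdf of $Q(H_n)$, and let $\hat G_n$ be the conditional cdf that defines $\hat q$. Since $Q$ is Lipschitz, lemma C.1 shows that the Lévy distance between $G_n$ and the conditional law of $Q(H_n^*)$ is $o_p(1)$. So there are constants $\delta_n\to0$ such that, with probability tending to one uniformly,

$$\Delta_n\le Q(H_n)+\delta_n,\qquad\hat G_n(q)\le G_n(q+\delta_n)+\delta_n\quad\text{for all }q.$$

On this event $\hat q+\delta_n\ge q_n$, where $q_n$ is the $1-\alpha-\delta_n$ quantile of $G_n$. If also $Q(H_n)\le q_n$, which has probability at least $1-\alpha-\delta_n$, then $\Delta_n\le\hat q+2\delta_n$. This gives coverage once $2\delta_n\le\varepsilon$.

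Finally, $|\hat U^L(h)|$ and $|\hat U^H(h)|$ are at most a constant times $\|h\|$, so $\hat q=O_p(1)$. Together with the Lipschitz property of $T$, this proves the claim about the endpoints.

*Part 2.* Write $D^L$ for the common value of $D_\pi^L$ on $\Pi^L$. Lemma 3.1 gives $Q^L(h)\ge D^L(h)$, so $\hat U^L(h)\ge D^L(h)-o_p(1)$.

For the reverse bound, fix $\tau>0$. Eventually $Q_{t_n}\le Q_\tau$, and $Q_\tau(h;\cdot,\xi)$ is continuous on $\mathcal P^M$. By compactness and theorem 4.1, the feasible set in $\hat U^L$ lies in any given neighborhood of $\Pi^L$ with probability tending to one. With (14), this gives $\hat U^L(h)\le Q_\tau(h;\pi,\xi)+o_p(1)$ for $\pi\in\Pi^L$.

Letting $\tau\downarrow0$ shows that $\hat U^L(h)\to T'(h)_1$ in probability. Likewise $\hat U^H(h)\to-T'(h)_2$. By (12), $\hat q$ converges in probability to the $1-\alpha$ quantile of $\max\{T'(\mathbb G)_1,-T'(\mathbb G)_2\}$. By theorem 5.1, this variable is the weak limit of $\Delta_n$. ∎

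**Proof of theorem 6.1.** Fix $x$ and $h\in\mathbb B$. The functions

$$c\mapsto\frac{OT_{c_x}(F_x+th)-OT_{c_x}(F_x)}t$$

are continuous on the compact set $\mathcal C$. As $t\downarrow0$ they decrease to $\max_{k\in\Psi_{c_x}(F_x)}\langle h,k\rangle$, which is continuous in $c$ by theorem 3.2. By Dini's theorem the convergence is uniform.

The map $F\mapsto(c\mapsto OT_{c_x}(F))$ from $\mathbb B$ to $C(\mathcal C)$ is $\Lambda$-Lipschitz, so it is Hadamard directionally differentiable at $F_x$. The product rule, lemma C.1 and the delta method give the stated limit. The bootstrap claim follows from (12) as in the proof of theorem 5.3, because $\theta^L$ is Lipschitz in a neighborhood of $\xi$. ∎
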